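# Asymptotically Sharp Convergence Rates of the (1,λ) Evolutionary Algorithm for Strongly Convex and Conical Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $(1,\lambda)$ evolutionary algorithm replaces its parent by the best of $\lambda$ points drawn uniformly from a surrounding sphere in $\mathbb R^n$. Let $M$ be the expected maximum of the first coordinates of $\lambda$ independent uniform unit vectors. For smooth strongly convex functions with condition number $Q$, Rudolph (1997) proved the convergence rate $1-M^2/Q^2$. This work determines the best worst-case rate attainable by any choice of the step lengths, in the regime $Q^2\log\lambda=o(n)$. It equals
$$1-(1+o(1))\,\frac{4Q}{(Q+1)^2}\,M^2 .$$
The convergence guarantee is explicit for all $n,\lambda\ge2$ and comes from an isoperimetric inequality. The matching obstruction is a single quadratic function. The guarantee extends to functions that satisfy an angle condition but need not be smooth or convex. For $\log\lambda=o(n)$ it is attained, up to a factor $1+o(1)$ in the exponent, by a rule that knows the angle but has no access to gradients or to the distance from the optimum.

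## 1 Introduction

An evolutionary algorithm (EA) searches by alternating random mutation with selection. In the $(1,\lambda)$–EA a parent produces $\lambda$ offspring, and the best offspring becomes the next parent even if it is worse than the old one. Once the shape of the mutation distribution is fixed, only the step lengths remain to be chosen. This paper asks how fast the algorithm can be made by that choice.

Rudolph (1997) considered functions with strong convexity constant $K$ and gradient Lipschitz constant $L=KQ$. With step lengths proportional to the norm of the gradient he obtained the rate $1-M^2/Q^2$, where $M$ is the constant described in the abstract. Inserting the standard inequality $\|\nabla f\|^2\ge 2K(f-f^*)$ into his proof gives $1-M^2/Q$. The latter bound is regarded here as known and serves as the benchmark.

Later work established the same order for related methods. Stich, Müller, and Gärtner (2013) proved the rate $1-1/(nQ)$ for exact line searches in random directions. Jägersküpper (2006), Akimoto et al. (2022), and Morinaga et al. (2024) analyzed success-based step length control. The last of these papers gives an exponent of order $1/(nQ)$ for the $(1+1)$ strategy. Akimoto, Auger, and Hansen (2020) studied the one-step gain of strategies with recombination on quadratic functions. Ye (2025) gave explicit bounds for a rank-based method on smooth functions, and Gissler (2026) studied local linear convergence by coupling with quadratic models. To my knowledge, the optimal constant for the class of strongly convex functions has not been determined.

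Comparison-based methods that combine information from several iterates can be accelerated (Richtárik and Mahran 2026). In particular, Lobanov (2026) needs only $O(n\sqrt Q\log(1/\epsilon))$ comparisons for accuracy $\epsilon$. These methods are not $(1,\lambda)$–EAs, and no improvement over them on smooth functions is claimed.

Put $\alpha=2\sqrt Q/(Q+1)$ and $\delta=(Q-1)/(Q+1)$. The results go beyond the earlier analyses in three respects.

First, step lengths proportional to the distance from the optimum give the rate $1-\alpha^2M^2/(1+2\delta M)$. This is strictly better than $1-M^2/Q$ for all $n,\lambda\ge2$ and $Q>1$. A similar bound holds when only the norm of the gradient is available, as in Rudolph's setting.

Second, the term $\alpha^2M^2$ is optimal up to a factor $1+O(QM)$ when $QM$ is small. This holds against every step length rule, including rules that know the objective function.

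Third, the rate $1-\alpha^2M^2/(1+2M)$ needs neither smoothness nor convexity, but only an angle condition with parameter $\alpha$. For small $M$ it is nearly attained by a rule that uses only $\alpha$, $M$, and the positions of the parents.

Section 2 gives a sufficient condition for progress that involves no derivatives. Section 3 turns it into convergence rates. Section 4 contains the asymptotics and the lower bound, section 5 presents the rule that needs neither gradients nor distances, and section 6 concludes.

## 2 A Sufficient Condition for Progress

Throughout, $n\ge2$ and $\lambda\ge2$. Let $\mathbb B$ be the closed unit ball in $\mathbb R^n$ and $\mathbb S$ its boundary. Let $\omega$ be the area of $\mathbb S$, let $\sigma$ be the uniform distribution on $\mathbb S$, and let $U,U_1,\dots,U_\lambda$ be independent with law $\sigma$. For a unit vector $e$ put
$$M=\mathsf E[\max_i e'U_i]\in(0,1).$$

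**DEFINITION 1**
Let $f:\mathbb R^n\to\mathbb R$ be Borel measurable. A *generation* with parent $x$ and step length $r>0$ produces the new parent $x+rU^*$, where $U^*$ is one of the $U_i$ minimizing $f(x+rU_i)$. Ties may be broken in any measurable way. The $(1,\lambda)$–EA repeats this with fresh mutations and step lengths $r_k$, producing parents $X_0,X_1,\dots$. A *step length rule* is any measurable way of choosing $r_k>0$ before the mutations of generation $k$ are drawn. It may be randomized and may depend on $f$ and on the whole past. □

Let $x^*$ be the optimum, let $X_0\ne x^*$ be deterministic, and put $D_k=\|X_k-x^*\|$. Almost surely $X_k\neq x^*$ for all $k$.

**DEFINITION 2**
The *convergence rate* of the algorithm is $c=\limsup_{k\to\infty}\mathsf E[D_k^2]^{1/k}$. □

By Markov's inequality and the Borel–Cantelli lemma, $\limsup_k D_k^{2/k}\le c$ with probability 1. For the strongly convex functions of section 3, $f(X_k)-f(x^*)$ lies between $KD_k^2/2$ and $LD_k^2/2$. Thus $c$ is also the rate of the objective function values.

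For $p\in[0,1]$ let $J(p)$ be the integral of $e'u$ with respect to $\sigma$ over the spherical cap of measure $p$ centered at $e$. The function $J$ is 1-Lipschitz and does not depend on $e$.

The next lemma is a form of the classical fact that flat cuts of a ball have the least area among all cuts enclosing a given part of its boundary (see Bokowski and Sperner 1979; Maz'ya 2011; Cianchi et al. 2018). A proof by polarization, a technique used by Baernstein and Taylor (1976), is included for completeness.

**LEMMA 1**
If $g:\mathbb B\to[0,1]$ is Lipschitz, then
$$\frac1\omega\int_{\mathbb B}\|\nabla g\|\,dz\ \ge\ \int_0^1J(\sigma\{g>t\})\,dt .$$

PROOF:
Consider all $h:\mathbb B\to[0,1]$ such that $\operatorname{Lip}h\le\operatorname{Lip}g$, $\int\|\nabla h\|\le\int\|\nabla g\|$, and $h(U)$ has the law of $g(U)$. This family is compact in the uniform norm, by the Arzelà–Ascoli theorem and the lower semicontinuity of total variation. Let $h$ be a member that maximizes $\mathsf E[h(U)\,e'U]$.

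For a unit vector $v$ with $v'e>0$, let $\tau$ be the reflection in $v^\perp$. Define $h^v=\max\{h,h\circ\tau\}$ on $\{v'z\ge0\}$ and $h^v=\min\{h,h\circ\tau\}$ elsewhere. This operation does not increase the Lipschitz constant. It permutes the values, and almost everywhere the gradient norms, within the pairs $\{z,\tau z\}$. Hence $h^v$ belongs to the family. Moreover,
$$\mathsf E[(h^v-h)(U)\,e'U]=\int_{\{v'u>0\}}\big(h(\tau u)-h(u)\big)_+\,2\,(v'u)(v'e)\,d\sigma(u).$$
Maximality and continuity give $h(\tau u)\le h(u)$ for all $u\in\mathbb S$ with $v'u>0$.

If $u,\tilde u\in\mathbb S$ and $e'u>e'\tilde u$, the choice $v=(u-\tilde u)/\|u-\tilde u\|$ shows that $h(u)\ge h(\tilde u)$. The sets $\{h>t\}\cap\mathbb S$ are therefore caps centered at $e$, up to null sets. By the divergence theorem,
$$\int_0^1J(\sigma\{g>t\})\,dt=\mathsf E[h(U)\,e'U]=\frac1\omega\int_{\mathbb B}e'\nabla h\le\frac1\omega\int_{\mathbb B}\|\nabla g\| .\qquad\square$$

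Let $\mathcal C(e,\theta)$ denote the open cone of nonzero vectors whose angle with $e$ is less than $\theta$.

**THEOREM 1**
Let $0<\theta\le\pi/2$. Suppose that $f(x+rv)<f(x+ru)$ whenever $u,v\in\mathbb S$ and $v-u\in\mathcal C(e,\theta)$. Then
$$\mathsf E[e'U^*]\ \ge\ M\sin\theta .$$

PROOF:
It suffices to prove the claim for each smaller angle. We may therefore assume that $\theta<\pi/2$ and that the hypothesis holds for all nonzero $v-u$ in the closed cone $\bar{\mathcal C}$.

*Step 1.* Let $A\subset\mathbb S$ be a Borel set with $0<\sigma(A)<1$ and $(A+\bar{\mathcal C})\cap\mathbb S\subset A$. We show that
$$\int_Ae'u\,d\sigma(u)\ \ge\ J(\sigma(A))\sin\theta. \tag{1}$$
Choose nonempty compact sets $A_1\subset A$ and $A_0\subset\mathbb S\setminus A$ with $\sigma(A_0\cup A_1)>1-\epsilon$. Let $P$ be the orthogonal projection onto $e^\perp$ and put
$$\phi(z)=\min_{u\in A_1}\big[\,\|P(z-u)\|\cos\theta-e'(z-u)\sin\theta\,\big].$$
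The bracket is nonpositive exactly when $z-u\in\bar{\mathcal C}$. Thus $\phi\le0$ on $A_1$, and by compactness $\phi\ge\eta$ on $A_0$ for some $\eta>0$. The function $\phi$ is 1-Lipschitz and satisfies $\phi(z+te)=\phi(z)-t\sin\theta$.

Consequently $g=\min\{1,(1-\phi/\eta)_+\}$ satisfies $e'\nabla g\ge\|\nabla g\|\sin\theta$ almost everywhere. It agrees with the indicator of $A$ on $A_0\cup A_1$, so $|\sigma\{g>t\}-\sigma(A)|\le\epsilon$ for $0<t<1$. The divergence theorem and Lemma 1 yield
$$\int_Ae'u\,d\sigma\ \ge\ \frac1\omega\int_{\mathbb B}e'\nabla g-\epsilon\ \ge\ \big(J(\sigma(A))-\epsilon\big)\sin\theta-\epsilon .$$
Letting $\epsilon\to0$ proves (1).

*Step 2.* Order the points $u\in\mathbb S$ by increasing $f(x+ru)$ and, in case of equality, by increasing $e'u$. Breaking ties in this order makes $e'U^*$ as small as possible, so only this case needs to be treated.

Let $\operatorname{rk}(u)$ be the measure of the set of points that strictly precede $u$. Since $e'U$ has no atoms, $\operatorname{rk}(U)$ is uniform on $[0,1]$. The density of $U^*$ with respect to $\sigma$ is
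$$\lambda(1-\operatorname{rk}(u))^{\lambda-1}=\int_0^1 1_{\{\operatorname{rk}(u)<p\}}\ \lambda(\lambda-1)(1-p)^{\lambda-2}\,dp .$$
For $0<p<1$ the set $\{\operatorname{rk}<p\}$ has measure $p$ and satisfies the assumption of Step 1. Hence
$$\mathsf E[e'U^*]\ \ge\ \sin\theta\int_0^1J(p)\,\lambda(\lambda-1)(1-p)^{\lambda-2}\,dp .$$
For the objective function $y\mapsto-e'y$ the sets $\{\operatorname{rk}<p\}$ are caps. The same density formula then shows that the last integral equals $M$. □

Equality holds for a linear function whose direction of steepest descent makes the angle $\pi/2-\theta$ with $e$. Thus linear functions are the worst case for every $n$ and $\lambda$.

Now let $D=\|x-x^*\|>0$, $e=(x^*-x)/D$, and $D_+=\|x+rU^*-x^*\|$. Then
$$D_+^2=D^2-2rD\,e'U^*+r^2. \tag{2}$$
If Theorem 1 applies with $D\sin\theta\ge m$, it follows that
$$\mathsf E[D_+^2]\ \le\ D^2-2Mrm+r^2. \tag{3}$$
Saha, Koren, and Mansour (2021) also measure the progress of a comparison method by the distance, but they rely on smoothness to relate comparisons to gradients.

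## 3 Convergence Rates for Strongly Convex and Conical Functions

**DEFINITION 3**
A continuously differentiable function $f:\mathbb R^n\to\mathbb R$ is *$(K,Q)$–strongly convex* if, with $0<K\le L=KQ$,
$$K\|x-y\|^2\le(\nabla f(x)-\nabla f(y))'(x-y)\le L\|x-y\|^2\qquad\text{for all }x,y.\qquad\square$$

This is the class studied by Rudolph (1997). For such functions put $\alpha=2\sqrt Q/(Q+1)$ and $\delta=(Q-1)/(Q+1)$, so that $\alpha^2+\delta^2=1$. The number $1-\alpha^2$ is the worst-case rate of steepest descent with exact line search (de Klerk, Glineur, and Taylor 2017). We use the standard inequality
$$\Big\|\nabla f(x)-\nabla f(y)-\frac{K+L}2(x-y)\Big\|\le\frac{L-K}2\,\|x-y\|, \tag{4}$$
which is a rearrangement of Theorem 2.1.12 in Nesterov (2004).

**THEOREM 2**
Let $f$ be $(K,Q)$–strongly convex with minimum point $x^*$. For each of the following rules, $\mathsf E[D_{k+1}^2\mid X_0,\dots,X_k]\le c\,D_k^2$ holds with the stated $c$. In particular, the convergence rate is at most $c$.

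(a) $\displaystyle r_k=\frac{\alpha M}{1+2\delta M}\,D_k$, with $\displaystyle c=1-\frac{\alpha^2M^2}{1+2\delta M}$.

(b) $\displaystyle r_k=\frac{2M\,\|\nabla f(X_k)\|}{(K+L)\,(1+\delta(1+4\delta)M)}$, with $\displaystyle c=1-\frac{\alpha^2M^2}{1+\delta(2+5\delta)M}$.

PROOF:
Translate and rescale $f$ so that $x^*=0$ and $K+L=2$. Fix a parent $x$ and a step length $r$ with $\delta r<D$. The function
$$\tilde f(z)=f(x+z)-\alpha^2\|z\|^2/2$$
ranks the points of the sphere $\|z\|=r$ exactly as $f(x+z)$ does.

For $\|z\|\le r$ let $p=\nabla\tilde f(z)$. Inequality (4), applied to $x+z$ and $0$, reads $\|p-x-\delta^2z\|\le\delta\|x+z\|$. After squaring, the terms in $x'z$ cancel, and
$$\|p-x\|^2\le\delta^2D^2+2\delta^2p'z+\alpha^2\delta^2\|z\|^2 .$$
Therefore
$$2p'x\ \ge\ \|p\|^2+\alpha^2(D^2-\delta^2r^2)-2\delta^2r\|p\| . \tag{5}$$
In particular, $p\ne0$.

Suppose that $p'x\ge m\|p\|$ for all $\|z\|\le r$, where $m>0$. Then $-p$ makes an angle of at most $\pi/2-\arcsin(m/D)$ with $e$. So $\tilde f$ decreases strictly along every chord with direction in $\mathcal C(e,\arcsin(m/D))$, and (3) holds. It remains to find $m$.

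(a) Here $s=\delta r<\alpha D$. By (5) and the inequality between the arithmetic and geometric means,
$$p'x/\|p\|\ge\alpha\sqrt{D^2-s^2}-\delta s .$$
Squaring and using $\alpha^2+(1-\delta)^2=2(1-\delta)$ shows that $\alpha\sqrt{D^2-s^2}\ge\alpha D-(1-\delta)s$. Thus $m=\alpha D-\delta r$ is admissible, and (3) becomes
$$\mathsf E[D_+^2]\le D^2-2\alpha MrD+(1+2\delta M)\,r^2 .$$
Inserting the value of $r$ proves (a).

(b) Here $\|\nabla f(x)\|=r(1/M+\delta+4\delta^2)$. Since $\|\nabla f(x)\|\le(1+\delta)D$, we have $r\le D$, so (5) applies. By (4), $\|p-\nabla f(x)\|\le(\delta+\delta^2)r$. With $\beta=1+\delta(2+5\delta)M$ this gives
$$(1+3\delta^2M)\,r\ \le\ M\|p\|\ \le\ \beta r .$$
Multiplying (5) by $Mr/\|p\|$ yields
$$2Mr\,\frac{p'x}{\|p\|}\ \ge\ (1+3\delta^2M)r^2+\frac{\alpha^2M^2}{\beta}(D^2-\delta^2r^2)-2\delta^2Mr^2\ \ge\ r^2+\frac{\alpha^2M^2}\beta D^2 ,$$
where the last step uses $\alpha^2M\le\beta$. Define $m$ by setting $2Mrm$ equal to the right-hand side. Then (3) proves (b). □

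For $Q=1$ both rates equal $1-M^2$. Now let $Q>1$. Since $1/Q=\alpha^2/(1+\delta)^2$, rate (a) is always strictly smaller than $1-M^2/Q$, and so is rate (b) when $M\le3/7$. Since $\alpha^2Q^2\ge(1+\delta)^4$, rate (b) is always strictly smaller than Rudolph's $1-M^2/Q^2$.

Theorem 1 requires only monotonicity along a cone, which suggests a larger class of functions. The condition below is a derivative-free version of the angle condition in Goffin's (1977) analysis of subgradient methods.

**DEFINITION 4**
Let $0<\alpha\le1$. A Borel function $f$ is *$\alpha$–conical* with center $x^*$ if $f(y+d)<f(y)$ whenever the segment $[y,y+d]$ avoids $x^*$ and $d\neq0$ makes an angle less than $\arcsin\alpha$ with $x^*-z$ for every point $z$ of the segment. □

**LEMMA 2**
The following functions, and all strictly increasing transformations of them, are $\alpha$–conical.

(a) Functions that are continuously differentiable away from $x^*$ and satisfy
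$$\nabla f(z)'(z-x^*)\ge\alpha\|\nabla f(z)\|\,\|z-x^*\|>0\qquad\text{for } z\ne x^*.$$
These include the $(K,Q)$–strongly convex functions, with $\alpha=2\sqrt Q/(Q+1)$.

(b) Convex functions with $a\|z-x^*\|^q\le f(z)-f(x^*)\le b\|z-x^*\|^q$ for all $z$, where $a,b,q>0$ and $\alpha=(a/b)^{1/q}$.

PROOF:
In case (a) the derivative along a segment as in Definition 4 is negative. The claim on strongly convex functions follows from (5) with $r=0$.

In case (b) let $z=y+d$. The ray from $z$ in direction $d$ contains a point $w\neq z$ with $\|w-x^*\|<\alpha\|z-x^*\|$. The growth bounds give $f(w)<f(z)$, and convexity on the line through $y,z,w$ gives $f(z)<f(y)$. Finally, Definition 4 depends only on the order of the function values. □

**THEOREM 3**
If $f$ is $\alpha$–conical and $0<r<\alpha D$, then
$$\mathsf E[D_+^2]\le D^2-2\alpha MrD+(1+2M)\,r^2. \tag{6}$$
Hence the rule $r_k=\alpha MD_k/(1+2M)$ has convergence rate at most $1-\alpha^2M^2/(1+2M)$.

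PROOF:
If $\|z-x\|\le r$, the angle between $x^*-z$ and $e$ is at most $\arcsin(r/D)$. Theorem 1 therefore applies with $\theta=\arcsin\alpha-\arcsin(r/D)$. Since $\sin\theta\ge\alpha-r/D$, inequality (3) holds with $m=\alpha D-r$. □

The acceptance of worse offspring matters here. For $\alpha\le1/\sqrt2$ the function
$$f(x)=\alpha|x_1|+\sqrt{1-\alpha^2}\,\|(x_2,\dots,x_n)\|$$
is $\alpha$–conical by Lemma 2(b). Consider a parent on the first coordinate axis. Whatever the step length, an offspring can improve on it only if the first coordinate of $U$ exceeds $\sqrt{1-\alpha^2}$ in modulus. By (7) below, this has probability at most $\alpha^{n-1}$. An elitist algorithm started there waits exponentially many trials for its first move, while (6) remains valid.

## 4 Asymptotics and Optimality

From now on $C$ denotes positive absolute constants whose values may change from line to line, and $\|Y\|_4=\mathsf E[Y^4]^{1/4}$.

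If $B$ is a coordinate of a uniform unit vector in $\mathbb R^d$, $d\ge2$, then $1-B^2$ has the Beta$(\frac{d-1}2,\frac12)$ distribution. Its density has an increasing ratio to the Beta$(\frac{d-1}2,1)$ density, and so
$$\mathsf P\{1-B^2\le t\}\le t^{(d-1)/2}\qquad(0\le t\le1). \tag{7}$$

**LEMMA 3**
Let $\ell=\min\{1,\sqrt{(\log\lambda)/n}\,\}$. Then $\ell/C\le M\le C\ell$. Moreover, every 1-Lipschitz function $\phi$ on $\mathbb S$ satisfies
$$\big\|\max_i|\phi(U_i)-\mathsf E[\phi(U)]|\,\big\|_4\le CM .$$

PROOF:
Concentration on the sphere (Vershynin 2018, Theorem 5.1.4) gives $\mathsf P\{|\phi(U)-\mathsf E[\phi(U)]|>t\}\le2\exp(-nt^2/C)$. The deviation is also at most 2. A union bound and integration show that the norm in the statement is at most $C\ell$. In particular, $M\le C\ell$. It remains to prove $M\ge\ell/C$.

Condition on the numbers $|e'U_i|$, and let $a\ge b$ be the two largest. The signs are independent and uniform, and $\max\{\pm a,\pm b\}$ has mean $a/2$. Thus $M\ge\frac12\mathsf E[\max_i|e'U_i|]$.

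Write $U_i=N_i/\|N_i\|$ with standard normal vectors $N_i$. Their lengths and directions are independent, so
$$\mathsf E[\max_i|e'U_i|]\ \ge\ \frac{\mathsf E[\max_i|e'N_i|]}{\mathsf E[\max_i\|N_i\|]}\ \ge\ \frac{\sqrt{\log\lambda}}{C(\sqrt n+\sqrt{\log\lambda})}$$
by the standard estimates for Gaussian maxima. □

Thus $QM\to0$ if and only if $Q^2\log\lambda=o(n)$. In this regime Theorem 2 cannot be improved. The extremal function has only two eigenvalues. Their multiplicities are chosen so that the mutations keep the parent where the angle between the gradient and $x-x^*$ is largest.

**THEOREM 4**
There are absolute constants $\epsilon_0,C>0$ with the following property. Let $Q\ge1$ and $QM\le\epsilon_0$. Split $x\in\mathbb R^n$ into blocks $x^{(1)},x^{(2)}$ of dimensions $n_1=\lceil n/(Q+1)\rceil$ and $n_2=n-n_1$, and let
$$f(x)=\tfrac12\big(K\|x^{(1)}\|^2+L\|x^{(2)}\|^2\big),\qquad L=KQ .$$
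Then, for every starting point and every step length rule,
$$\liminf_{k\to\infty}\frac1k\log D_k^2\ \ge\ -(1+CQM)\,\frac{4Q}{(Q+1)^2}\,M^2\qquad\text{a.s.}$$

PROOF:
The constant $\epsilon_0$ is taken small enough for each step below. By Lemma 3, $(\log\lambda)/n\le CM^2$. In particular $n\ge Q^2/(C\epsilon_0^2)$, and therefore $n_j-1\ge n/(4Q)\ge1$ for $j=1,2$.

Put $w_1=L/(K+L)$ and $w_2=K/(K+L)$. Then
$$w_j(1-w_j)=\alpha^2/4,\qquad \alpha^2\ge1/Q,\qquad 1-w_j\ge1/(2Q).$$
Define
$$V(x)=w_1\log\|x^{(1)}\|^2+w_2\log\|x^{(2)}\|^2\ \le\ \log\|x\|^2 .$$
From the first generation on, both blocks of the parent are nonzero almost surely.

Fix such a parent $x$ and a step length $r$. Put $a_j=\|x^{(j)}\|$, $s_j=r/a_j$, and $s=(s_1^2+s_2^2)^{1/2}$. For a mutation $u$ let
$$\xi_j=-(u^{(j)})'x^{(j)}/a_j,\qquad S_j=\|u^{(j)}\|^2,\qquad A_j=1-2s_j\xi_j+s_j^2S_j .$$
The change in $V$ is $\Delta V=w_1\log A_1+w_2\log A_2$, evaluated at $u=U^*$.

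Let $Y\le1$ be the maximum of $|\xi_j|$ and $|S_j-(1-w_j)|$ over both blocks and all offspring. Before selection the mean of $S_j$ is $n_j/n$, which is within $1/n\le CM$ of $1-w_j$. Lemma 3 therefore gives $\mathsf E[Y]\le CM$.

*Case 1: $s\le1/4$.* We first locate $v=\mathsf E[U^*]$. Clearly $\|v\|\le M$. The function $u\mapsto f(x+ru)$ is a nonconstant polynomial on the sphere, so its level sets are null. Hence $U^*$ has density $\psi(f(x+ru))$ with a continuous nonincreasing function $\psi$. Let $H$ be the Hessian of $f$. If $\psi$ is smooth, the divergence theorem gives
$$\mathsf E[\psi(f(x+rU))\,U]=\frac r\omega\int_{\mathbb B}\psi'(f(x+rz))\,H(x+rz)\,dz .$$
This vector lies in the cone generated by the set $-H(x+r\mathbb B)$. That set is compact and convex and avoids the origin, so the cone is closed and convex. By mollifying $\psi$, the conclusion extends to the general case. Thus
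$$v=-\|v\|\,Hy/\|Hy\|\qquad\text{for some } y \text{ with } \|y-x\|\le r.$$

Put $p_j=(y^{(j)})'x^{(j)}/a_j^2\in[1-s,1+s]$. The Cauchy–Schwarz inequality gives $Kp_1+Lp_2\le\|Hy\|\,s/r$. Since $w_1K=w_2L=KL/(K+L)$, the selected mutation satisfies
$$2\,\mathsf E\Big[\sum_jw_js_j\xi_j\Big]=\frac{2KL}{K+L}\,\frac{r\|v\|(p_1+p_2)}{\|Hy\|}\le\frac{2KL\,Ms}{K+L}\cdot\frac{p_1+p_2}{Kp_1+Lp_2}\le\frac{\alpha^2Ms}{1-s}. \tag{8}$$
The last step uses $Kp_1+Lp_2\ge(K+L)\min_jp_j$ and $p_1+p_2\le2\min_jp_j/(1-s)$.

Next, $9/16\le A_j\le25/16$, and so
$$\log A_j\ge1-1/A_j\ge(A_j-1)-2(A_j-1)^2 .$$
Also $(A_j-1)^2\le8s_j^2Y+2s^2s_j^2S_j$. It follows that
$$\log A_j\ge-2s_j\xi_j+s_j^2\big[(1-4s^2)(1-w_j)-17Y\big].$$
Together with (8) and $\mathsf E[Y]\le CQM\alpha^2$, this gives
$$\mathsf E[\Delta V]\ \ge\ \alpha^2\Big[-\frac{Ms}{1-s}+\frac{s^2}4\,(1-4s^2-CQM)\Big].$$
We may assume $CQM\le1/4$. For $s\ge11M$ the bracket is at least $-4Ms/3+s^2/8\ge0$. For $s<11M$, completing the square bounds it from below by
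$$-\frac{M^2}{(1-s)^2(1-4s^2-CQM)} .$$
After enlarging $C$, we obtain $\mathsf E[\Delta V]\ge-(1+CQM)\alpha^2M^2$. In this case $|\Delta V|\le1$.

*Case 2: $s>1/4$.* Minimizing over $s_j$ shows that $A_j\ge1-\xi_j^2/S_j$. Let $N_j\ge0$ be the maximum of $-\log(1-\xi_j^2/S_j)$ over the offspring. For each offspring, $\xi_j/\sqrt{S_j}$ is a coordinate of a uniform unit vector in $\mathbb R^{n_j}$. By (7),
$$\mathsf P\{N_j>t\}\le\lambda e^{-(n_j-1)t/2},\qquad\text{hence}\qquad\mathsf E[N_j]\le\frac{2(1+\log\lambda)}{n_j-1}\le CQM^2 .$$

The event $G=\{Y\le1/(200Q)\}$ has probability at least $1/2$ by Markov's inequality. Choose $j$ with $s_j\ge1/6$. On $G$ we have $Y\le(1-w_j)/100$, so
$$A_j-1=s_j(s_jS_j-2\xi_j)\ge\tfrac16\big(\tfrac{0.99}6-0.02\big)(1-w_j)\ge\frac{1-w_j}{50}.$$
Hence $w_j\log A_j\ge\alpha^2/400$ on $G$. Altogether,
$$\Delta V\ \ge\ \frac{\alpha^2}{400}\,1_G-N_1-N_2 .$$
The right-hand side has mean at least $1/(800Q)-CQM^2\ge0$. Its second moment is bounded independently of $x$ and $r$.

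*Conclusion.* In every generation $k\geq1$, the increment of $V$ is bounded below by a random variable whose conditional mean is at least $-(1+CQM)\alpha^2M^2$ and whose conditional second moment is uniformly bounded. The strong law for martingale differences gives
$$\liminf_k V(X_k)/k\ge-(1+CQM)\alpha^2M^2\qquad\text{a.s.}$$
Since $\log D_k^2\ge V(X_k)$, the theorem follows. □

Let $c^*(n,\lambda,Q)$ be the supremum, over all $(K,Q)$–strongly convex functions and starting points, of the infimum of the convergence rate over all step length rules. Theorems 2 and 4, the remark after Definition 2, and $e^{-t}\ge1-t$ give the main result.

**COROLLARY 1**
With $\alpha^2=4Q/(Q+1)^2$,
$$\frac{\alpha^2M^2}{1+2\delta M}\ \le\ 1-c^*(n,\lambda,Q)\ \le\ (1+CQM)\,\alpha^2M^2 .$$
The left inequality holds for all $n,\lambda\ge2$, and the right one whenever $QM\le\epsilon_0$. In particular, $1-c^*\sim\alpha^2M^2$ if $Q^2\log\lambda=o(n)$. □

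For fixed $\lambda$, the variable $\sqrt n\max_ie'U_i$ converges in distribution to the maximum of $\lambda$ independent standard normal variables (Rudolph 1997, Theorem 4). Let $C_\lambda$ be the mean of this maximum. Lemma 3 provides uniform integrability, so $\sqrt n\,M\to C_\lambda$. For fixed $\lambda$ and $Q$, therefore,
$$\lim_{n\to\infty}n\,\big(1-c^*(n,\lambda,Q)\big)=\frac{4Q}{(Q+1)^2}\,C_\lambda^2 .$$
The function in Theorem 4 is $\alpha$–conical. Hence Theorem 3 is also asymptotically sharp when $M/\alpha^2\to0$.

## 5 Step Lengths without Gradients or Distances

The rules of section 3 use quantities that are not available in practice. This section shows that, for small $M$, almost nothing is lost without them. Let $f$ be $\alpha$–conical and put
$$\kappa=\frac{\alpha^2M^2}{1+2M}\le\frac13 .$$
A generation is said to run *at scale $t$* if its step length is $r=\alpha Mt/(1+2M)$.

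The rule has parameters $\Lambda\ge2$ and $\gamma\in(0,1]$. It maintains a guess $R>0$ for the distance to the optimum, with an arbitrary initial value. Put $q=1-\gamma\kappa/2$ and $\rho=R/(2\Lambda)$. The following *epoch* is repeated.

1. *Descent.* Run $T_1=\lceil2\log(2\Lambda)/(\gamma\kappa)\rceil$ generations at the scales $\gamma Rq^i$, $i=0,\dots,T_1-1$.
2. *Test.* Run $T_2=\lceil12/(\gamma\kappa)\rceil$ generations at scale $\gamma\rho$. The test is passed if the parents at its beginning and end are at most $4\rho$ apart.
3. *Update.* Replace $R$ by $R/\Lambda$ if the test is passed, and by $\Lambda R$ otherwise.

Geometrically decreasing steps follow Goffin (1977). Lobanov (2026, Theorem 4.2) also enlarges or shrinks a radius according to the observed displacement, for a different method on smooth functions.

**LEMMA 4**
Run $T$ generations from a fixed point at deterministic scales $t_0,\dots,t_{T-1}$. Let $b_0\ge D_0$, and suppose that $b_i\ge t_i$ and $b_{i+1}\ge b_i-\kappa t_i/2$ for $i<T$. Then
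$$\|(D_T-b_T)_+\|_4\le CM\Big(\kappa\sum_it_i^2\Big)^{1/2}.$$

PROOF:
We first show that one generation at scale $t$ satisfies
$$\mathsf E[D_+]\le\max\{D,t\}-\kappa t/2. \tag{9}$$
If $D\le r/\alpha$, then $D_+\le2r/\alpha\le2t/3$, and (9) follows. Otherwise (6) gives $\mathsf E[D_+^2]\le D^2-2\kappa tD+\kappa t^2$. This polynomial increases for $D\ge\kappa t$, and $r/\alpha\ge\kappa t$. With $\bar D=\max\{D,t\}$ we obtain
$$\mathsf E[D_+^2]\le\bar D^2-\kappa t\bar D\le(\bar D-\kappa t/2)^2 ,$$
which proves (9).

By (2), $|D_+-\sqrt{D^2+r^2}|\le2r|e'U^*|$. Since $r\le\sqrt\kappa\,t$, Lemma 3 gives $\|D_+-\mathsf E[D_+]\|_4\le CM\sqrt\kappa\,t$.

Let $W_i=(D_i-b_i)_+$, and let $\zeta_{i+1}$ be $D_{i+1}$ minus its conditional mean given the past. By (9), $W_{i+1}\le(W_i+\zeta_{i+1})_+$. Since $W_0=0$, it follows that
$$W_T\le2\max_{j\le T}|\zeta_1+\dots+\zeta_j| .$$
The Burkholder–Davis–Gundy and Minkowski inequalities give $\|W_T\|_4\le C(\sum_i\|\zeta_i\|_4^2)^{1/2}$, which is the claim. □

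**THEOREM 5**
For every $\epsilon\in(0,1)$ there are $\Lambda\ge2$ and $M_\epsilon\in(0,1]$, depending only on $\epsilon$, with the following property. Put $\gamma=\min\{1,M_\epsilon^2/M^2\}$. Then, for all $n,\lambda\ge2$, every $\alpha$–conical function, and all initial values, the rule above has convergence rate at most
$$\exp\Big(-(1-\epsilon)\,\gamma\,\frac{\alpha^2M^2}{1+2M}\Big).$$
Here $\gamma\ge M_\epsilon^2$ always, and $\gamma=1$ if $M\le M_\epsilon$.

PROOF:
Condition on the state at the start of an epoch. Let $D$, $D'$, and $D''$ be the distances to $x^*$ at the start, after the descent, and after the test.

For the descent, apply Lemma 4 with $b_i=(D-R)_++Rq^i$. Here $q^{T_1}\le1/(2\Lambda)$ and $\kappa\sum t_i^2\le2\gamma R^2$. For the test, apply it conditionally on the descent with $b_i=\max\{D'-i\kappa\gamma\rho/2,\ \rho\}$. Here $\kappa\sum t_i^2\le13\gamma\rho^2$. We obtain
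$$D'\le(D-R)_++\rho+W',\qquad D''\le\max\{D'-6\rho,\ \rho\}+W'', \tag{10}$$
where $W',W''\ge0$ and $W=W'+W''$ satisfies $\mathsf E[W^4]\le C\gamma^2M^4R^4$.

Let $\bar R$ be the smallest of the numbers $R,\Lambda R,\Lambda^2R,\dots$ that is at least $D$. Define
$$\Psi=\bar R^4/R^2\ \ge\ \bar R^2\ \ge\ D^2 .$$
A subscript $+$ on $R$, $\bar R$, or $\Psi$ denotes the value at the start of the next epoch.

Suppose that $W\le\rho$. Then (10) gives $D'\le(D-R)_++2\rho\le\bar R$ and $D''\le\max\{D'-5\rho,2\rho\}\le\bar R$.

- If the test is passed, then $D''\ge D'-4\rho$, which forces $D''\le2\rho=R_+$. Thus $\Psi_+=R^2/\Lambda^2\le\Psi/\Lambda^2$.
- If the test is failed, then $D>R$, since $D\le R$ would give $D',D''\le2\rho$ and a passed test. Thus $\bar R\ge\Lambda R=R_+$. As $D''\le\bar R$, we have $\bar R_+\le\bar R$, and again $\Psi_+\le\Psi/\Lambda^2$.

Now suppose that $W>\rho$. By (10), $D''\le\bar R+W$. Hence
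$$\bar R_+\le\max\{R_+,\Lambda D''\}\le\Lambda(\bar R+W)\le3\Lambda^2\bar R\,W/R .$$
Since $R_+\ge R/\Lambda$, we get $\Psi_+\le81\Lambda^{10}(W/R)^4\,\Psi$.

Combining the two cases gives
$$\mathsf E[\Psi_+]\le(\Lambda^{-2}+C\Lambda^{10}\gamma^2M^4)\,\Psi .$$
Choose $M_\epsilon\le1$ such that $C\Lambda^{12}M_\epsilon^4\le1$. Since $\gamma M^2\le M_\epsilon^2$, it follows that $\mathsf E[\Psi_+]\le2\Lambda^{-2}\Psi$.

An epoch lasts $T=T_1+T_2\le(2\log(2\Lambda)+13)/(\gamma\kappa)$ generations. All of its steps are shorter than $R$, so the squared distance stays below $(1+T)^2\Psi$ throughout the epoch. The convergence rate is therefore at most
$$(2\Lambda^{-2})^{1/T}\le\exp\Big(-\gamma\kappa\,\frac{2\log\Lambda-\log2}{2\log(2\Lambda)+13}\Big).$$
Choose $\Lambda$ so large that the fraction is at least $1-\epsilon$. □

If $\log\lambda=o(n)$, then $M\to0$, and $\epsilon$ may be sent to zero slowly while keeping $\gamma=1$. The exponent is then $(1-o(1))\,\alpha^2M^2$.

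## 6 Conclusions

For $Q^2\log\lambda=o(n)$, the best worst-case exponent of the $(1,\lambda)$–EA on $(K,Q)$–strongly convex functions is asymptotically $4QM^2/(Q+1)^2$. For large $Q$ this is about $4Q$ times the exponent in Rudolph's theorem and about four times the benchmark $M^2/Q$. It is attained by a rule that knows only $Q$, $n$, $\lambda$, and the positions of the parents, and complete knowledge of the objective function would not improve it. The same exponent is attained on conical functions, for which smoothness and convexity play no role.

Three limitations remain. The lower bound requires $QM$ to be small, so the optimal rate for very large condition numbers or populations is not determined. All offspring of a generation share one step length, so mutative self-adaptation is not covered. Finally, the rule of section 5 needs a valid value of $\alpha$, and its constants were chosen for a short proof rather than for practical use.
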